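# The Price of the Genie in Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A password is stored as several hints. Bob reads a set of hints from one given family, and Eve a set from another. In the model of Bracher, Hof, and Lapidoth a genie selects Eve's set, and we ask how much he costs. We assume that the password's conditional Rényi entropy-rate exists and is below the total rate of each of Bob's sets. Without the genie, or with one who sees the password but not the hints, the privacy-exponent is given by the cut-set bound. If he also sees the hints, the cut-set bound is replaced by a multi-letter secret-sharing capacity. We reduce this capacity to a linear program for symmetric systems in which Eve reads one of several sites. A genie with two options can remove at most the fraction $1/(2e)$ of the exponent, and this constant is sharp. With $k$ options, the fraction that survives in the worst case is between $1/k$ and $4/k$.

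## I. Introduction

Consider an encoder, Alice, who keeps a password on five disks of one bit per password symbol each. Two disks are at one site, two are at another, and the fifth is in a safe. The legitimate receiver, Bob, reaches either all four disks at the sites, or the safe and one disk at each site. The eavesdropper, Eve, breaks into one site and then starts guessing. Alice wants Bob to need essentially one guess and Eve to need many.

Bracher, Hof, and Lapidoth [1] studied this kind of problem for two hints. As a precaution, they let a genie hand Eve the hint from which she would guess the password sooner. Their full paper [2] also treats $\delta$ hints of equal size, of which Bob sees any $\nu$ and Eve any $\eta$. It shows by example that secrecy is weaker without the genie. Yet in both settings the optimal exponent is the same with and without him. Does the genie ever lower the exponent, and by how much?

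He does on the five disks. If the password is uniform with two bits per symbol, then Alice can force about $2^{2n}$ expected guesses on an unaided Eve, but only about $2^{5n/3}$ on an Eve who has the genie. We determine both exponents for arbitrary families of sets and arbitrary positive rates, outside the boundary case that [1] also excludes. The first has a closed form. The second is governed by the secret-sharing capacity of the two families.

This capacity is unknown in general, so we go on to compute it for symmetric systems of sites. The computation yields the exact worst-case cost of a genie who, like the one in [1], has two options: he can take away $1/(2e)\approx 18.4\%$ of the exponent, and no more.

Several earlier results are related. In secure network coding, Cui, Ho, and Kliewer [3] showed that the cut-set bound can fail when the wiretap set is unknown. Beimel and Franklin [4] showed that a weak notion of privacy can make secret sharing much cheaper. Our formula for the capacity is a version of the partial information ratio of Jafari and Khazaei [5]. Our converse for sites uses symmetrization and concavity, as do Csirmaz, Matúš, and Padró [6] for perfect bipartite schemes. The matching code draws on bivariate interpolation [7], product-matrix codes [8], and superposition [9]. To our knowledge, the two exponents in this generality, the capacity for sites, and the constant $1/(2e)$ are new.

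## II. Problem Statement

Fix $\rho>0$, and let $(X,Y)$ be drawn from the finite set $\mathcal X\times\mathcal Y$ according to a PMF $P_{X,Y}$. The password is $X$, and the side-information $Y$ is known to everyone. Given $(X,Y)$, Alice draws hints $M_i\in\mathcal M_i$, $i=1,\dots,\delta$, according to a conditional PMF of her choice. For a set $A$ of indices we write $M_A=(M_i)_{i\in A}$.

Two nonempty families of such sets are given: $\mathcal B$ for Bob and $\mathcal E$ for Eve. Throughout, $B$ ranges over $\mathcal B$, $A$ ranges over $\mathcal E$, and $k=|\mathcal E|$ is the number of the genie's options.

A guessing function $G(\cdot|z)$ is a bijection from $\mathcal X$ onto $\{1,\dots,|\mathcal X|\}$. The list $\mathcal L^Y_{M_B}$ consists of the passwords of positive posterior probability given $(Y,M_B)$. As in [2], Bob's ambiguities in the guessing version and the list version are
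$$\mathscr A_{\rm B}^{(\rm g)}=\min_{(G_B)}\mathbb E\Big[\max_B G_B(X|Y,M_B)^\rho\Big],\qquad \mathscr A_{\rm B}^{(\rm l)}=\mathbb E\Big[\max_B|\mathcal L^Y_{M_B}|^\rho\Big].$$
They satisfy $\mathscr A_{\rm B}^{(\rm g)}\le\mathscr A_{\rm B}^{(\rm l)}$.

For Eve we abbreviate $G_A=G_A(X|Y,M_A)$ and consider three ambiguities, each minimized over her guessing functions:
$$\mathscr A_{\rm E}=\min\mathbb E\big[\min_A G_A^\rho\big],\qquad \mathscr A_{\rm E}^{\rm p}=\min\mathbb E\big[\min_A\mathbb E[G_A^\rho\mid X,Y]\big],\qquad \mathscr A_{\rm E}^{0}=\min\min_A\mathbb E[G_A^\rho].$$
The first is the criterion of [1], [2], whose genie sees the password and the hints. In the second he sees only $(X,Y)$. In the third there is no genie. Hence $\mathscr A_{\rm E}\le\mathscr A_{\rm E}^{\rm p}\le\mathscr A_{\rm E}^0$.

In the asymptotic regime $(X,Y)$ is the $n$-tuple $(X^n,Y^n)$ of a finite-alphabet process, and $|\mathcal M_i|=\lfloor2^{nR_i}\rfloor$ with $R_i>0$. The *privacy-exponent* $\overline E$ is the supremum of $\liminf_n n^{-1}\log\mathscr A_{\rm E}$ over all sequences of encoders for which Bob's ambiguity tends to one. It is $-\infty$ if there is no such sequence. We define $\overline E^{\rm p}$ and $\overline E^0$ in the same way.

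## III. Main Results

Logarithms are to base two, $\wedge$ denotes the minimum, and $\tilde\rho=1/(1+\rho)$. Arimoto's conditional Rényi entropy of order $\tilde\rho$ is given by
$$2^{\rho H_{\tilde\rho}(X|Y)}=\sum_y\Big(\sum_xP_{X,Y}(x,y)^{\tilde\rho}\Big)^{1+\rho}.$$

For a nonnegative vector $R$ let $R(A)=\sum_{i\in A}R_i$. The *cut-set bound* and the *secret-sharing capacity* are
$$\Delta(R)=\min_{A,B}R(B\setminus A),\qquad C(R)=\sup\frac{\min_BI(S;W_B)-\max_AI(S;W_A)}{\ell}.\tag{1}$$
The supremum is over $\ell>0$ and finite chance variables $(S,W_1,\dots,W_\delta)$ with $H(W_i)\le\ell R_i$ for all $i$. Lemma 2 ahead explains the name.

Both quantities are monotone and positively homogeneous in $R$. Moreover $0\le C\le\Delta$, because $I(S;W_B)-I(S;W_A)\le H(W_{B\setminus A})$.

### A. Finite Blocklength Results

**Theorem 1 (Finite Blocklength Converse).** *Let $r_i=\log|\mathcal M_i|$ and $\Lambda=1+\ln|\mathcal X|$. Every encoder satisfies*
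$$\mathscr A_{\rm E}^0\le 2^{\rho\Delta(r)}\mathscr A_{\rm B}^{(\rm g)}\wedge2^{\rho H_{\tilde\rho}(X|Y)},\tag{2}$$
$$\mathscr A_{\rm E}\le(k\Lambda)^\rho\,2^{\rho C(r)}\mathscr A_{\rm B}^{(\rm g)}.\tag{3}$$

### B. Asymptotic Results

**Theorem 2 (The Exponents).** *Suppose that $\bar H=\lim_nH_{\tilde\rho}(X^n|Y^n)/n$ exists. If $\bar H<\min_BR(B)$, then in both versions*
$$\overline E=\rho\big(\bar H\wedge C(R)\big),\qquad \overline E^{\rm p}=\overline E^0=\rho\big(\bar H\wedge\Delta(R)\big).$$
*If $\bar H>\min_BR(B)$, then all three exponents are $-\infty$.*

Knowing only the password thus makes the genie worthless in the exponent. In the two-hint and threshold settings of [1], [2], the one-time pad and ramp schemes give $C=\Delta$, which is why he costs nothing there.

### C. The Price of the Genie

In a *site system* the $k$ sets in $\mathcal E$ are disjoint and consist of hints of rate one. We call these sets sites. The remaining hints are *safe* and may have any positive rates. For a set $B$, let $\sigma(B)$ be the total rate of its safe hints, and let its *profile* $a(B)=(a_1,\dots,a_k)$ count its hints at each site. For a positive integer $\theta$ define
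$$f_\theta(a)=\theta-\theta\prod_{j=1}^k\Big(1-\frac{a_j}\theta\Big)^+,\qquad g_\theta(a)=\sum_{j=1}^k(a_j\wedge\theta)-f_\theta(a).$$

**Theorem 3 (Symmetric Sites).** *Consider a site system with $N$ hints at every site. Suppose that $\mathcal B$ is invariant under permuting the hints within a site and under permuting the sites. Then*
$$C=\max_\lambda\min_B\Big[\sigma(B)+\sum_{\theta=1}^N\lambda_\theta\,g_\theta(a(B))\Big],\tag{4}$$
*where $\lambda$ ranges over the PMFs on $\{1,\dots,N\}$.*

For the five disks of the introduction, $\Delta=2$ and $\min_BR(B)=3$. Formula (4) maximizes $(1+\lambda_1+\lambda_2/2)\wedge(\lambda_1+2\lambda_2)$. The maximum is $C=5/3$, attained at $\lambda_1=1/3$.

**Theorem 4 (Worst-Case Price).** *Let $\gamma_k$ be the infimum of $C/\Delta$ over all $\delta$, $\mathcal B$, $\mathcal E$, and positive $R$ with $|\mathcal E|=k$ and $\Delta>0$.*

1. *For two options, $\gamma_2=1-\dfrac1{2e}$.*
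2. *For every $k$, $\dfrac1k\le\gamma_k\le\dfrac4k$.*
3. *If the sets in $\mathcal E$ are pairwise disjoint, then $C\ge\Delta/2$, whatever their number.*

**Note.** The number $\gamma_k$ is also the infimum of $\overline E/\overline E^0$ over these systems and all sources with $0<\bar H<\min_BR(B)$. Indeed, by Theorem 2 the ratio is at least $C/\Delta$. It tends to $C/\Delta$ as $\bar H\uparrow\Delta$, and such sources are admissible because $\Delta\le\min_BR(B)$.

## IV. Guesses and Secrets

We first pass from guessing to Shannon entropy. For a single guesser, a change of measure does this, as in [10]. Here one tilted PMF must serve all of Eve's sets at once, and this is where the genie is used.

**Lemma 1.** *Let $P$ be the joint PMF of $(X,Y,M_1,\dots,M_\delta)$. There is a PMF $P'$ with the same support whose entropies $H'$ satisfy*
$$\rho\min_AH'(X|Y,M_A)-D(P'\|P)\ge\log\mathscr A_{\rm E}-\rho\log k.\tag{5}$$

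*Proof.* For conditional PMFs $Q_A(x|y,m_A)$, one for each $A$, put
$$q=\sum_AQ_A(X|Y,M_A),\qquad\Phi=\mathbb E[q^{-\rho}].$$
The function $\Phi$ is lower semicontinuous on a compact set and is finite for uniform $Q_A$. Fix a minimizer. Then $q>0$ on the support of $P$.

If Eve guesses in decreasing order of $Q_A$, then $G_A\le1/Q_A$, so $\min_AG_A\le k/q$. Thus $\mathscr A_{\rm E}\le k^\rho\Phi$.

Let $P'=Pq^{-\rho}/\Phi$, with expectation $\mathbb E'$. Fix $A$, and let $\tilde Q$ be the conditional PMF of $X$ given $(Y,M_A)$ under $P'$. Replace $Q_A$ by $(1-t)Q_A+t\tilde Q$. The right derivative of $\Phi$ at $t=0$ is nonnegative, which means that
$$\mathbb E'[\tilde Q/q]\le\mathbb E'[Q_A/q]\le1.$$
Jensen's inequality now gives $H'(X|Y,M_A)\ge\mathbb E'[\log(1/q)]$. Since $D(P'\|P)=\rho\,\mathbb E'[\log(1/q)]-\log\Phi$, the LHS of (5) is at least $\log\Phi$. ∎

The next lemma turns a gap in mutual information into a secret-sharing scheme. The use of wiretap coding for this purpose is from [5].

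**Lemma 2.** *Let the rates be positive, and let $0<c<C(R)$. There is an $\epsilon>0$ such that for all large $n$ there are chance variables $(V,Z_1,\dots,Z_\delta)$ with the following properties:*

- *$V$ is uniform on $K$ values, where $\log K=nc+o(n)$.*
- *$Z_i$ takes at most $2^{n(R_i-\epsilon)}$ values.*
- *$V$ can be decoded from each $Z_B$ with error probability $o(1)$.*
- *$I(V;Z_A)=o(n)$ for each $A$.*

*Proof.* Choose $(S,W,\ell)$ for which the ratio in (1) exceeds $c$. Take $m$ independent copies, and replace each $W_i^m$ by a fixed symbol when it is atypical. This changes the mutual informations by $o(m)$. After replacing $\ell$ by slightly more than $m\ell$, we may thus assume that each $W_i$ has fewer than $2^{\ell R_i}$ values and that the ratio still exceeds $c$.

Regard $P_{W|S}$ as a memoryless channel with legitimate outputs $W_B$ and eavesdropped outputs $W_A$. By the compound wiretap theorem [11], every rate below $\min_BI(S;W_B)-\max_AI(S;W_A)$ is achievable with a uniform message, vanishing error probability at every legitimate output, and vanishing leakage per channel use at every eavesdropped output. Take such a code of rate $\ell c$ and blocklength $\lfloor n/\ell\rfloor$. Let $V$ be its message and $Z_i$ the sequence of outputs $W_i$. ∎

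We also need erasure codes for unequal rates.

**Fact 1.** *Let the rates be positive, let $\mathcal F$ be a family of sets of indices, and let $0<r<\min_{F\in\mathcal F}R(F)$. For some $\epsilon>0$ and all large $n$, one can encode $\lceil nr\rceil$ bits into $\delta$ strings, the $i$-th of at most $n(R_i-\epsilon)$ bits, so that the strings in any $F\in\mathcal F$ determine the bits.*

*Proof.* For a small $\beta>0$, use a Reed–Solomon code with symbols of $\lfloor\beta n\rfloor$ bits, and put $\lfloor R_i/\beta\rfloor-1$ symbols in the $i$-th string. ∎

## V. Proof of Theorems 1 and 2

We use three known results on guessing and lists.

- **(R1)** The least $\rho$-th guessing moment of $X$ given $Y$ lies between $\Lambda^{-\rho}2^{\rho H_{\tilde\rho}(X|Y)}$ and $2^{\rho H_{\tilde\rho}(X|Y)}$ [12].
- **(R2)** Additional side-information with $m$ possible values divides this moment by at most $m^\rho$ [2, Corollary 6].
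- **(R3)** If $r>\bar H$, then $X^n$ has a deterministic $\lceil nr\rceil$-bit description given $Y^n$ whose lists have $\rho$-th moment tending to one [13, Theorem VI.1].

### A. The Converses

To obtain (2), reveal $M_{B\setminus A}$ to Eve and apply (R2), or let her ignore the hints and apply (R1).

For (3), take $P'$ from Lemma 1 and optimal guessing functions $G_B$ for Bob. Since $\sum_x1/G_B(x|y,m_B)\le\Lambda$, we have $\mathbb E'[\log G_B]\ge H'(X|Y,M_B)-\log\Lambda$. By Jensen's inequality, every $B$ satisfies
$$\log\mathscr A_{\rm B}^{(\rm g)}\ge\log\mathbb E'\Big[G_B^\rho\frac P{P'}\Big]\ge\rho H'(X|Y,M_B)-\rho\log\Lambda-D(P'\|P).$$
When we combine this with (5), the divergence cancels:
$$\log\frac{\mathscr A_{\rm E}}{(k\Lambda)^\rho\mathscr A_{\rm B}^{(\rm g)}}\le\rho\Big[\min_BI'(X;M_B|Y)-\max_AI'(X;M_A|Y)\Big].$$
The bracket is at most $C(r)$. To see this, let $(S,W)$ consist, for each $y$, of $\lfloor\ell P'(y)\rfloor$ independent copies of $(X,M)$ drawn according to $P'(\cdot|y)$. This choice is admissible in (1), and its ratio tends to the bracket as $\ell\to\infty$. Theorem 1 is proved.

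In the asymptotic regime $\Lambda=1+n\ln|\mathcal X|$ and $r_i\le nR_i$, so Theorem 1 gives the upper bounds in Theorem 2. If $\bar H>R(B)$ for some $B$, then (R1) and (R2) show that Bob's ambiguity grows exponentially.

### B. The Direct Part

It suffices to treat the list version. We write $(X,Y)$ for $(X^n,Y^n)$. Alice has a *plain mode* and a *protected mode*. Every hint carries a flag of constant length that announces the mode. The slack $\epsilon$ in Lemma 2 and Fact 1 leaves room for it.

**Step 1: The plain mode.** Choose $r$ with $\bar H<r<\min_BR(B)$. Alice stores the description from (R3), using Fact 1 with $\mathcal F=\mathcal B$. Whatever her rule for choosing the mode, Bob's list in the plain mode is contained in the list of that description. The plain mode therefore contributes at most $1+o(1)$ to his ambiguity. Using it always achieves the exponent zero, so only positive exponents remain to be treated.

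**Step 2: When to protect.** Let $\log K=nc+o(n)$ with $0<c<\bar H$. For each $y$, let $p_j(y)$ be the $j$-th largest value of $P_{X,Y}(\cdot,y)$. Let $L_y$ be a $j$ that maximizes $j^{1+\rho}p_j(y)$, and write $p_y=p_{L_y}(y)$. Then $\sum_jp_j(y)^{\tilde\rho}\le\Lambda(L_y^{1+\rho}p_y)^{\tilde\rho}$, and hence
$$\sum_yL_y^{1+\rho}p_y\ge\Lambda^{-1-\rho}2^{\rho H_{\tilde\rho}(X|Y)}.\tag{6}$$

Since $L_yp_y\le P_Y(y)$, the terms with $L_y<K$ add up to at most $K^\rho$. From now on we sum only over the other $y$. For these, put $b_y=\lfloor L_y/K\rfloor$, so that $Kb_y\ge L_y/2$. Because $c<\bar H$, (6) implies that $\sum_y(Kb_yp_y)\,b_y^\rho\ge1$ for large $n$. We can thus choose $\tau\in(0,1]$ so that $\pi_y=\tau Kb_yp_y$ satisfies
$$\sum_y\pi_yb_y^\rho=\frac1n.\tag{7}$$

If $x$ is among the $Kb_y$ likeliest passwords given $y$, Alice selects the protected mode with probability $\tau p_y/P_{X,Y}(x,y)\le1$. In all other cases she uses the plain mode. The event that $Y=y$ and she selects the protected mode has probability $\pi_y$. Conditional on it, $X$ is uniform on $Kb_y$ values.

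Split these values into $K$ classes of size $b_y$, and let $V$ be the class of $X$. Whenever the flag announces the protected mode, every $B$ will recover $V$ without error. By (7), this mode then adds at most $1/n$ to Bob's ambiguity, which consequently tends to one.

**Step 3: Protection against the genie of [1].** Let $0<c<\bar H\wedge C$, and take $K$ from Lemma 2. In the protected mode Alice draws $(Z_1,\dots,Z_\delta)$ given $V$ and runs all of Bob's decoders. If they all return $V$, she stores the $Z_i$. Otherwise she reverts to the plain mode.

Fix $\zeta>0$ and Eve's guessing functions. Condition on $Y=y$ and on Alice having selected the protected mode. Let $\kappa_A$ be the probability that $X$ is among the first $2^{-n\zeta}Kb_y$ guesses that Eve would make upon seeing $Z_A$ with the protected flag. If $X$ and $Z_A$ were independent, this probability would be at most $2^{-n\zeta}$. The data-processing inequality for divergence thus gives
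$$\kappa_A\,n\zeta-1\le I(X;Z_A)=I(V;Z_A)=o(n).$$
So $\kappa_A\to0$, uniformly in $y$ and in the guessing functions.

For large $n$, with conditional probability at least $1/2$, Alice does not revert and all $k$ numbers of guesses exceed $2^{-n\zeta}Kb_y$. By (7),
$$\mathscr A_{\rm E}\ge\frac12\sum_y\pi_y\big(2^{-n\zeta}Kb_y\big)^\rho=\frac{(2^{-n\zeta}K)^\rho}{2n}.$$
Letting $\zeta\downarrow0$ and $c\uparrow\bar H\wedge C$ gives $\overline E\ge\rho(\bar H\wedge C)$.

**Step 4: Protection against a genie who sees only $(X,Y)$.** Here we extend the idea of [2, Example 1] of leaving a random hint blank. Let $0<c<\bar H\wedge\Delta$ and $K=2^{\lceil nc\rceil}$. In the protected mode Alice draws $J$ uniformly from $\mathcal E$ and appends it to the flag. She leaves the hints in $J$ otherwise blank. She stores $V$ in the other hints, using Fact 1 for the family $\{B\setminus J:B\in\mathcal B\}$.

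When $J=A$, the tuple $M_A$ takes a fixed value $m_A^*$. Therefore
$$\mathbb E[G_A^\rho\mid X=x,Y=y]\ge\frac1k\,\mathbb P[\text{protected}\mid x,y]\;G_A(x|y,m_A^*)^\rho.$$
At most $Kb_y/2$ passwords satisfy $\min_AG_A(x|y,m_A^*)\le Kb_y/(2k)$. By (7),
$$\mathscr A_{\rm E}^{\rm p}\ge\frac1{2k}\sum_y\pi_y\Big(\frac{Kb_y}{2k}\Big)^\rho=\frac1{2kn}\Big(\frac K{2k}\Big)^\rho.$$
Hence $\overline E^0\ge\overline E^{\rm p}\ge\rho(\bar H\wedge\Delta)$, and Theorem 2 is proved. ∎

## VI. Proof of Theorems 3 and 4

### A. Sites and Polynomials

The direct part of Theorem 3 needs no symmetry.

**Lemma 3.** *In every site system, every finitely supported PMF $\lambda$ on the positive integers satisfies*
$$C\ge\min_B\Big[\sigma(B)+\sum_\theta\lambda_\theta g_\theta(a(B))\Big].$$
*Moreover, $g_\theta\ge0$.*

*Proof.* Take a finite field with $q$ elements, where $q$ is at least the size of every site. Label the hints at each site by distinct field elements.

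A *layer of order $\theta$* consists of $k$ independent polynomials $F_1,\dots,F_k$ in the variables $t_1,\dots,t_k$. Each is uniform among the polynomials of degree below $\theta$ in every variable. The layer's secret is $S=(F_2-F_1,\dots,F_k-F_1)$. The hint labeled $\xi$ at site $j$ holds $F_j$ with $t_j$ set to $\xi$, which takes $\theta^{k-1}$ field symbols. Each $F_j$ is independent of $S$, so a single site reveals nothing.

Measure entropy in field symbols, and consider hints with profile $a$. Since the $F_j$ are independent, these hints have entropy $\theta^{k-1}\sum_j(a_j\wedge\theta)$.

Given $S$, they are equivalent to the same restrictions of the single polynomial $F_1$, which is still uniform. The polynomials whose restrictions all vanish are the multiples of the product of the corresponding factors $t_j-\xi$. They form a space of dimension $\prod_j(\theta-a_j)^+$. The conditional entropy is thus
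$$\theta^k-\prod_j(\theta-a_j)^+=\theta^{k-1}f_\theta(a).$$
The mutual information is $\theta^{k-1}g_\theta(a)$, which shows that $g_\theta\ge0$.

Now use $\lfloor\ell\lambda_\theta/(\theta^{k-1}\log q)\rfloor$ independent layers of each order $\theta$. Fill each safe hint with $\lfloor\ell R_i\rfloor$ fresh uniform bits, and add these bits to the secret. Let $\ell\to\infty$ in (1). ∎

The converse rests on an extremal property of these layers.

**Lemma 4.** *Let $h:\{0,\dots,N\}^k\to\mathbb R$ be nondecreasing and concave in each argument separately. Suppose that on every coordinate axis it equals $\alpha(t)=\sum_{\theta=1}^N\lambda_\theta(t\wedge\theta)$. Then $h\ge\sum_\theta\lambda_\theta f_\theta$ everywhere.*

*Proof.* Let $\varphi=h-\sum_\theta\lambda_\theta f_\theta$. It vanishes on the axes. If some coordinate of $a$ equals $N$, then $f_\theta(a)=\theta$ for all $\theta$ and $h(a)\ge\alpha(N)$, so $\varphi(a)\ge0$.

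Suppose that $\min\varphi<0$, and choose a minimizer $a$ with the fewest nonzero coordinates. Its largest coordinate $a_i=u$ is below $N$, and some other coordinate satisfies $0<a_j\le u$.

Let the $j$-th coordinate vary over $\{0,\dots,u+1\}$. If $\theta\le u$, then $f_\theta$ is constant on this segment, because its $i$-th factor is zero. If $\theta\ge u+1$, then $f_\theta$ is affine on it. So $\varphi$ is concave on the segment and attains its minimum at an interior point. It must then attain that minimum at both ends as well. The end $a_j=0$ has fewer nonzero coordinates, a contradiction. ∎

*Proof of Theorem 3.* By Lemma 3 only the converse remains, and we may assume that $C>0$. Take $0<c<C$ and $(V,Z)$ from Lemma 2. For a set $B$, let $B_j$ be its part at site $j$, and let $B'=\bigcup_jB_j$. Fano's inequality and $I(V;Z_{B_j})=o(n)$ give
$$nc-o(n)\le n\sigma(B)+I(V;Z_{B'})\le n\sigma(B)+\sum_jH(Z_{B_j}|V)-H(Z_{B'}|V)+o(n).\tag{8}$$

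Average the set function $B'\mapsto H(Z_{B'}|V)/n$ over all permutations within and among the sites. The average is monotone and submodular, and it is a symmetric function $h$ of the profile. Thus $h$ is nondecreasing and concave in each argument.

Its restriction $\alpha$ to an axis has $\alpha(0)=0$ and $\alpha(1)\le1$. With the convention $\alpha(N+1)=\alpha(N)$, the numbers
$$\lambda_\theta=2\alpha(\theta)-\alpha(\theta-1)-\alpha(\theta+1)$$
are nonnegative, sum to $\alpha(1)$, and satisfy $\alpha(t)=\sum_\theta\lambda_\theta(t\wedge\theta)$.

Since $\mathcal B$ is invariant, we may average (8) over the same permutations. Lemma 4 then yields, for every $B$ and $a=a(B)$,
$$c-o(1)\le\sigma(B)+\sum_j\alpha(a_j)-h(a)\le\sigma(B)+\sum_\theta\lambda_\theta g_\theta(a).$$
Because $g_\theta\ge0$, we can increase $\lambda$ to a PMF. So $c$ is at most the RHS of (4). ∎

### B. Two Options

For $k=2$ the formula for $g_\theta$ simplifies:
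$$g_\theta(a_1,a_2)=\frac{(a_1\wedge\theta)(a_2\wedge\theta)}\theta\ge\psi(a_1\wedge a_2,\theta),\qquad\text{where }\psi(u,\theta)=\frac{(u\wedge\theta)^2}\theta.$$
Equality holds if $a_1=a_2$. The function $\psi$ is homogeneous of degree one. It is 1-Lipschitz in $\theta$, and $\psi(u,\theta)-u$ is 1-Lipschitz in $u$.

**Lower bound on $\gamma_2$.** Take any system with $\mathcal E=\{A_1,A_2\}$, and scale its rates so that $\Delta=m$, a large integer. Discard the hints in $A_1\cap A_2$. Split every other hint in $A_1\cup A_2$ into $\lfloor R_i\rfloor$ hints of rate one. Neither operation increases $C$. The result is a site system in which every $B$ satisfies
$$\sigma(B)+(a_1\wedge a_2)\ge m-\delta,$$
where $\delta$ is the original number of hints.

Let $\Theta$ have an atom of mass $1/2$ at $1$ and density $1/(2\theta)$ on $[1/e,1]$. Integration gives
$$\mathbb E[\psi(u,\Theta)]=\begin{cases}eu^2/2,&0\le u\le1/e,\\ (u\wedge1)-1/(2e),&u\ge1/e.\end{cases}$$
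In both cases this is at least $(u\wedge1)-1/(2e)$, because $(u-1/e)^2\ge0$. Lemma 3, with $\lambda$ the PMF of $\lceil m\Theta\rceil$, gives
$$C\ge\min_B\big[\sigma(B)+(a_1\wedge a_2\wedge m)\big]-\frac m{2e}-1\ge m\Big(1-\frac1{2e}\Big)-\delta-1.$$
The ratio $C/\Delta$ does not depend on the scaling, so letting $m\to\infty$ proves $\gamma_2\ge1-1/(2e)$.

**Upper bound on $\gamma_2$.** Take two sites with $N$ hints each, and $N$ safe hints, all of rate one. Let $\mathcal B$ consist of all sets with $u$ hints at each site and $N-u$ safe hints, for $u=0,\dots,N$. Then $\Delta=N$, and Theorem 3 gives
$$C=\max_\lambda\min_u\Big[N-u+\sum_\theta\lambda_\theta\psi(u,\theta)\Big].$$

Let $U\in[1/e,1]$ satisfy $\mathbb P[U>t]=1/(2et)$ for $1/e\le t<1$. Then $\mathbb E[U]=3/(2e)$, and for $0<t\le1$,
$$\mathbb E[\psi(U,t)]=\frac1t\int_0^t2v\,\mathbb P[U>v]\,dv=t\wedge\frac1e.$$
Bounding the minimum over $u$ by the average at $u=\lceil NU\rceil$, we find
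$$C\le N\Big(1-\frac3{2e}+\frac1e\Big)+1.$$
Letting $N\to\infty$ completes the proof of Part 1.

### C. Many Options

**Part 2, lower bound.** Fix $0<c<\Delta$, and divide every hint into $k$ equal parts, one for each $A$. In the parts belonging to $A$, store an independent uniform string $S_A$ of $\ell c/k+O(1)$ bits. By Fact 1 this can be done using only the hints outside $A$, and so that every $B$ recovers $S_A$. Let $S$ be the tuple of these strings. Every $B$ learns all of $S$, whereas $W_A$ is independent of $S_A$. Hence (1) gives $C\ge c/k$.

**Part 2, upper bound.** We adapt the chain argument of Csirmaz [14]. His bound, like its recent improvement by Williamson [15], concerns perfect schemes and is stated in terms of the number of shares. Ours counts Eve's sets and relies on unequal rates.

Take hints $1,\dots,k$ of rate one. Add a block $T$ with one hint of rate $4/2^k$ for each subset of $\{1,\dots,k\}$. Let $T_j\subset T$ consist of the hints whose subset contains $j$. Bob's sets are $T$ and $T_j\cup\{j\}$, and Eve's sets are $T_j\cup\{1,\dots,k\}\setminus\{j\}$, for $j=1,\dots,k$. Since $R(T_i\setminus T_j)=1$ for $i\ne j$ and $R(T\setminus T_j)=2$, we have $\Delta=1$.

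For $0<c<C$, take $(V,Z)$ from Lemma 2, and write $Z_{<j}=(Z_1,\dots,Z_{j-1})$. Then
$$4n+o(n)\ge H(V,Z_T)\ge\sum_{j=1}^kI(V,Z_T;Z_j|Z_{<j})\ge\sum_{j=1}^kI(V;Z_j|Z_{<j},Z_{T_j})\ge knc-o(n).$$
The first inequality holds because $T\in\mathcal B$ and $R(T)=4$. The last holds because $(Z_{<j},Z_{T_j})$ lies within Eve's $j$-th set, while $(Z_j,Z_{T_j})$ decodes $V$. Thus $C\le4/k$.

**Part 3.** Scale the rates so that $\Delta=2m$, and split the hints in Eve's sets as before. Every $B$ then satisfies
$$\sigma(B)+\sum_ja_j-\max_ja_j\ge2m-\delta.$$
Apply Lemma 3 with the single order $\theta=m$, noting that $g_m(a)\ge\sum_j(a_j\wedge m)-m$.

If $\max_ja_j\ge m$, then $g_m(a)\ge m\wedge(\sum_ja_j-\max_ja_j)$. Otherwise $g_m(a)\ge\sum_ja_j-m$. In both cases $\sigma(B)+g_m(a)\ge m-\delta$. Letting $m\to\infty$ gives $C\ge\Delta/2$. ∎

## VII. Discussion

The two exponents differ because an expectation can be dominated by a rare event. If Eve's set is chosen without sight of the hints, Alice need only defend against one set, drawn at random. A genie who sees the hints forces her to defend against all sets on the same event. Lemma 1 finds that event, in the form of a tilted PMF, and Lemma 2 extracts a secret-sharing scheme from it.

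The encoders of Section V protect the password with probability at most $1/n$. This suffices for the moment criterion of [1], but it gives no guarantee for a typical password. The converses hold for every encoder.

The loss at two sites arises because Bob may read different numbers of disks there. A layer of order $\theta$ gives him $u^2/\theta$ bits from $u\le\theta$ disks at each site, and $\theta$ bits from more. It meets the cut-set value $u>0$ only when $u=\theta$. Theorem 3 says that no code, linear or not, does better than a mixture of such layers.

## VIII. Extensions

Bob's ambiguity may also be allowed to grow, as in [2]. Suppose that $\bar H$ and $\Delta$ are positive and that his ambiguity must not exceed $2^{nE_{\rm B}+o(n)}$, where $E_{\rm B}>0$ and $E_{\rm B}>\rho(\bar H-\min_BR(B))$. The exponents with and without the genie then become
$$\rho\bar H\wedge(E_{\rm B}+\rho C)\qquad\text{and}\qquad\rho\bar H\wedge(E_{\rm B}+\rho\Delta).$$

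The converse is Theorem 1. For the direct part, choose $0<r<\min_BR(B)$ in Step 1 with $\rho(\bar H-r)<E_{\rm B}$. The lists of [13, Theorem VI.1] then have $\rho$-th moment at most $1+2^{n\rho(\bar H-r)+o(n)}$. In Step 2, take the largest $\tau\le1$ for which the sum in (7) is at most $2^{nE_{\rm B}}$. By (6), this sum has exponent at least $E_{\rm B}\wedge\rho(\bar H-c)$, and Steps 3 and 4 apply with it in place of $1/n$.

We have not determined $\gamma_k$ exactly for $k\ge3$, nor the exponent against a genie who sees the hints but not the password.
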